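# Tight Bounds for Single-Pass Monotone Submodular Maximization under a Relaxed Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-pass maximization of a monotone submodular function under a knapsack constraint of capacity $K$, when the output may have size $pK$ for a constant $p>1$. Huang and Kakimura (Algorithmica 2021) use a $\frac{2p}{2p+3}-\varepsilon$ guarantee for this relaxation, valid when no optimal item is larger than $pK/2$. We determine how far it can be improved. We give a deterministic algorithm with ratio $\frac{p}{p+1}-\varepsilon$ for arbitrary item sizes, using $O_{p,\varepsilon}(K\log K)$ space. In the element-store model and for large $K$, any larger constant ratio requires space linear in the length of the stream.

The algorithm evaluates sets that are too large to output, and we show that this is unavoidable when $p$ is not an integer. For such $p$, if only sets of size at most $pK$ may be evaluated, the optimal ratio in the same model is $\frac{\lfloor p\rfloor}{\lfloor p\rfloor+1}$.

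## 1 Introduction

Let $E$ be a set of $n$ items. For $f:2^E\to\mathbb R_+$, write $f(T\mid S)=f(S\cup T)-f(S)$. The function $f$ is *monotone* if this quantity is nonnegative, and *submodular* if $f(\{e\}\mid S)$ does not increase when items other than $e$ are added to $S$. Given a monotone submodular $f$, a positive integer $K$, and sizes $c:E\to\{1,\dots,K\}$, consider the problem

$$\text{maximize } f(S)\quad\text{subject to}\quad c(S):=\sum_{e\in S}c(e)\le K. \tag{1}$$

Let OPT be an optimal solution. A set $S$ is a *$(p,\alpha)$-approximate solution* if $c(S)\le pK$ and $f(S)\ge\alpha f(\mathrm{OPT})$.

The items arrive one at a time, in an arbitrary order. We use the *element-store model* [6]: an algorithm may query $f$ on subsets of the items it holds, including the current one, and it must output items that it holds. Our lower bounds count stored items only, and allow unlimited time and auxiliary memory.

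Huang and Kakimura [5] gave a single-pass $(2/5-\varepsilon)$-approximation for (1). Hajiaghayi, Mittal and Monemizadeh [4] recently improved the ratio to $1/2-\varepsilon$, which is optimal [3]. This settles the case $p=1$.

Four cases of the analysis in [5] rest on a result for $p>1$, due to Huang, Kakimura and Yoshida [7] and stated as Theorem 3.2 in [5]. It gives the ratio $\frac{2p}{2p+3}-\varepsilon$ when every item of OPT has size at most $pK/2$. For unrestricted sizes and $1<p<2$, we know of no previous guarantee better than $1/2$. We find the optimal ratio for every $p>1$ (see Table 1).

**Theorem 1.1.** *For all constants $p>1$ and $\varepsilon>0$, there is a deterministic single-pass $\bigl(p,\frac p{p+1}-\varepsilon\bigr)$-approximation algorithm for (1). It uses $O_{p,\varepsilon}(K\log K)$ space and $O_{p,\varepsilon}(\log K)$ queries per item. The queried sets may have size larger than $pK$.*

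**Theorem 1.2.** *Fix $p\ge1$ and $\varepsilon>0$, and let $K$ be sufficiently large. In the element-store model, a randomized single-pass algorithm with output size at most $pK$ and expected ratio $\frac p{p+1}+\varepsilon$ must store $\Omega(\varepsilon n/K^2)$ items, even if all sizes are one.*

For unit sizes, the ratio $p/(p+1)$ is approached by simple thresholding, which evaluates only sets that it could output. With general sizes, every algorithm of this kind wastes the fractional part of $p$.

**Theorem 1.3.** *Fix $\varepsilon>0$.*

1. *Fix $q\ge1$, and let $K$ be sufficiently large. In the element-store model, suppose that a randomized single-pass algorithm queries only sets of size at most $qK$ and has expected ratio $\frac{\lfloor q\rfloor}{\lfloor q\rfloor+1}+\varepsilon$. Then it stores $\Omega(\varepsilon n)$ items, however large its output may be.*
2. *For every non-integer constant $p>1$, there is a deterministic single-pass $\bigl(p,\frac{\lfloor p\rfloor}{\lfloor p\rfloor+1}-\varepsilon\bigr)$-approximation algorithm that uses $O_{p,\varepsilon}(K\log K)$ space and queries only sets of size at most $pK$.*

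For example, at $p=1.99$ the optimal ratio is $1/2$ if queries must fit in the enlarged knapsack, and about $0.666$ otherwise. At $p=2$, Theorem 1.1 improves the ratio $4/7$ used in [5] to $2/3$.

**Table 1:** Single-pass ratios with output size $pK$, omitting $\varepsilon$.

| | ratio | assumptions | matching lower bound |
|---|---|---|---|
| Theorem 1.1 | $p/(p+1)$ | $p>1$ | Theorem 1.2 |
| Theorem 1.3(2) | $\lfloor p\rfloor/(\lfloor p\rfloor+1)$ | non-integer $p>1$, queries of size $\le pK$ | Theorem 1.3(1) |
| Huang et al. [7] | $2p/(2p+3)$ | optimal items of size $\le pK/2$ | |
| plain thresholding | $1-1/p$ | $p>1$ | |
| Huang–Kakimura [5] | $2/5$ | $p=1$ | |
| Hajiaghayi et al. [4] | $1/2$ | $p=1$ | [3] |

For fixed $p$, the constants in our space bounds are exponential in a polynomial of $1/\varepsilon$, whereas those in [5, 7] are polynomial. Theorem 1.3(2) makes no claim for integer $p$.

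### Our Technique.

Thresholding loses value because a large item may arrive when it no longer fits. To prevent this, we reserve room for every optimal item still to come, and spend only the surplus freely. The difficult case is an optimal item $o$ that is larger than the surplus, since then we can afford only one item in its place.

For this case we use the idea behind the procedure PickOneItem [5, 7], which finds a substitute for $o$ by evaluating several candidates together. Its guarantee is a family of inequalities with an integer parameter. We observe that the inequality needed for the ratio $p/(p+1)$ belongs to the same family, but at a *real* value of the parameter. Between two integers, it can fail slightly.

When it fails, we consider taking two items in place of $o$, which overdraws the reservation. We prove that either the remaining optimal items allow us to repay the overdraft cheaply, or the parameter is close enough to an integer for one substitute to suffice. Section 4 presents this argument as a game on the sizes of the optimal items.

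Guessing every move of the game would take space exponential in $K$. In Section 5, we instead serve all moves on small items from a common stock, which is refilled at a threshold that rises with the amount in stock. A constant number of guesses then suffices.

### Related Work.

Streaming thresholding and the dynamic guessing of $f(\mathrm{OPT})$ are due to Badanidiyuru et al. [1]. Bicriteria guarantees were studied for streaming submodular cover with unit sizes in [8], and offline in [2]. For unit sizes, Huang, Kakimura, Mauras and Yoshida [6] obtain the ratio $s/(K+s-1)$ with $s$ output items by branching on the first optimal item. Our game extends that branching. Thresholds that rise with the occupied capacity are familiar from online knapsack algorithms [10].

The proof of Theorem 1.2 hides one optimal item in each of several layers, following [3, 6]. Its case $p=1$ is the threshold of Feldman et al. [3]. The instance for Theorem 1.3(1) adapts the lower bound of Norouzi-Fard et al. [9] for feasible queries. Feldman et al. [3] showed that infeasible queries help in two-player communication. In a single pass under a large cardinality constraint, however, the optimal ratio is $1/2$ with or without them. Theorems 1.1 and 1.3 give a constant gap in a single pass, for all large $K$.

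## 2 Preliminaries

We write $S+e$ for $S\cup\{e\}$ and omit the braces around singletons. We assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. For real $z$, let $z_+=\max\{z,0\}$.

The following lemma is the guarantee of PickOneItem in the form that we need. With $D=1$, $\eta=0$ and $d=t+1$, it says that $1-\ell$ is at least the value $\Gamma(\theta)$ of [5, Lemma 2.2].

**Lemma 2.1** (cf. [5, 7]). *Let $g$ be monotone and submodular with $g(\emptyset)=0$. For an item $o$ and a set $R$, put $\theta=g(o)$ and $D=g(R+o)$. Let $\eta\ge0$, and suppose that items $e_1,\dots,e_N$, with $X_i=\{e_1,\dots,e_i\}$, satisfy*
$$g(e_i\mid X_{i-1})\ge g(o\mid X_{i-1})-\eta\qquad(i=1,\dots,N).$$
*Then $\ell=D-\max_i g(R+e_i)$ satisfies $\ell\le\theta$ and*
$$d\ell\le(d-2)\theta+\frac{2D}{d+1}+2\eta\qquad(d=2,\dots,N).$$

*Proof.* Let $\Delta=\max_i g(e_i\mid R)$, so that $g(R)=D-\ell-\Delta$. Since $g(R)\ge D-\theta$, we have $0\le\Delta\le\theta-\ell$. Submodularity gives $g(R\cup X_i)\le D-\ell+(i-1)\Delta$, and hence
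$$g(o\mid X_i)\ge D-g(R\cup X_i)\ge\ell-(i-1)\Delta .$$
Summing over $i=0,\dots,d-1$, we obtain
$$d\ell-\frac{d(d-3)}2\Delta-d\eta\le g(X_d)\le D-\ell+(d-1)\Delta .$$
Thus $2\ell\le\frac{2D}{d+1}+(d-2)\Delta+2\eta$. Now use $\Delta\le\theta-\ell$. □

## 3 Lower Bounds

### 3.1 Queries of Arbitrary Size

We first prove Theorem 1.2. Let $t=K-1$. The stream consists of $t$ layers of $N$ items each, followed by one item $w$. All sizes are one. In each layer $i$, an item $o_i$ is chosen independently and uniformly at random. The other items of the layer are *decoys*.

Define positive numbers $\alpha_t,\dots,\alpha_1$, in this order, by
$$2\alpha_iA_i=1,\qquad\text{where } A_i=\alpha_i+\dots+\alpha_t .$$
With $A_{t+1}=0$, we have $A_i^2-A_{i+1}^2=1-\alpha_i^2\ge1/2$. Hence $\alpha_i^2=1/(4A_i^2)\le 1/(2(t-i+1))$, and so $A_1^2=K-O(\log K)$. Put $Z=(p+1)A_1$.

For a set $S$ with $b_i$ decoys in layer $i$, let $z_i=Z-\sum_{j\le i}\alpha_j(b_j+1)$ for $i=0,\dots,t$. With $\varphi(z)=(z_+)^2$ and $\psi_i(z)=\varphi(z+\alpha_i)-\varphi(z)$, define

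$$f(S)=Z^2-\sum_{i=1}^t\mathbf 1[o_i\notin S]\,\psi_i(z_i)-\mathbf 1[w\notin S]\,\varphi(z_t). \tag{2}$$

**Lemma 3.1.** *The function $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f(\mathrm{OPT})=Z^2$. Moreover:*

1. *On subsets of the first $i$ layers, $f$ does not depend on the choice of $o_i,\dots,o_t$.*
2. *If $S$ contains none of $o_1,\dots,o_t$, then $f(S)\le p^2A_1^2+|S|$.*

*Proof.* The functions $\varphi$ and $\psi_i$ are nonnegative, nondecreasing and convex, as $\psi_i'(z)=2\min\{(z+\alpha_i)_+,\alpha_i\}$. Thus $\psi_i(z_i)$ and $\varphi(z_t)$ are nonnegative, nonincreasing, supermodular functions of the decoys in $S$. Multiplication by the indicators in (2) preserves these three properties, so $f$ is monotone and submodular. For $S=\emptyset$ the subtracted terms telescope to $Z^2$. For $S=\{o_1,\dots,o_t,w\}$ they vanish.

For part 1, let $S$ lie in the first $i$ layers and contain $y$ items of layer $i$. The terms for the later layers and for $w$ telescope to $\varphi(z_i)$. Including the term for layer $i$, we get $\varphi(z_i+\alpha_i)$ with $b_i=y$ if $o_i\notin S$, and $\varphi(z_i)$ with $b_i=y-1$ if $o_i\in S$. Both equal $\varphi(z_{i-1}-\alpha_iy)$. The earlier terms do not involve layer $i$.

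For part 2, we have $f(w)=\varphi(Z-A_1)=p^2A_1^2$. Since $\psi_i'\le2\alpha_i$, a decoy $e$ of layer $j$ has $f(e\mid w)\le\sum_{i\ge j}2\alpha_i\alpha_j=1$. The bound follows from $f(S)\le f(w)+\sum_{e\in S}f(e\mid w)$. □

*Proof of Theorem 1.2.* Suppose that the algorithm stores at most $M$ items. By Lemma 3.1(1), the set it holds at the end of layer $i$ is independent of $o_i$. Hence the output contains some $o_i$ with probability at most $tM/N$. Otherwise, its ratio is at most
$$\frac{p^2A_1^2+pK}{(p+1)^2A_1^2}\le\frac p{p+1}+\frac\varepsilon2$$
for large $K$. Thus $tM/N\ge\varepsilon/2$. Since $n=tN+1$, we get $M=\Omega(\varepsilon n/K^2)$. □

### 3.2 Queries of Bounded Size

*Proof of Theorem 1.3(1).* Let $b=\lfloor q\rfloor$, and take $K$ so large that $(b+1)(K-1)>qK$. The stream has $n-1$ items of size $K-1$, followed by an item $w$ of size one. Choose $o$ uniformly among the first $n-1$ items, and let $B$ consist of the other $n-2$. The function
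$$f(S)=\min\bigl\{b,\ |S\cap B|+b\cdot\mathbf 1[w\in S]\bigr\}+\mathbf 1[o\in S]$$
is monotone and submodular. The feasible set $\{o,w\}$ has value $b+1$, while every set without $o$ has value at most $b$.

Before $w$ arrives, a queried set $S$ has at most $b$ items, so the answer is $|S|$ regardless of $o$. An algorithm storing $M$ items therefore holds $o$ with probability at most $M/(n-1)$ when $w$ arrives. Its expected ratio is at most $\frac b{b+1}+\frac M{n-1}$. □

## 4 A Game on the Sizes of the Optimal Items

Fix $\mu>0$. A size is *large* if it exceeds $\mu$, and *small* otherwise. A *position* $(\mathbf x,s)$ consists of a finite sequence $\mathbf x$ of positive sizes and a budget $s\ge0$. We write $m$ for the total of $\mathbf x$, $x$ for its first entry, and $\mathbf x'$ for the rest.

An *offer* is a triple $(D,\theta,\ell)$ with $D\ge0$ and $0\le\ell\le\theta$. If $x$ is large, the offer must also satisfy

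$$d\ell\le(d-2)\theta+\frac{2D}{d+1}\qquad\text{for all integers }d\ge2. \tag{3}$$

Informally, $D$ is the marginal value of the remaining optimal items, $\theta$ is that of the first one, and $\ell$ is the value lost by substituting for it. The player answers with one of the following moves, and may not spend more than $s$.

| move | budget spent | first entry | gain $\gamma$ | loss $\lambda$ |
|---|---|---|---|---|
| Skip | $0$ | removed | $0$ | $\theta$ |
| Take | $x$ | kept | $\theta$ | $0$ |
| Replace | $x$ | removed | $\theta$ | $\ell$ |
| Double (large $x$ only) | $2x$ | removed | $\theta+\ell$ | $\ell$ |

We define recursively when a number $u\in[0,1]$, the fraction of $D$ that the player may lose, is *valid* for a position. It is valid if $u=1$ or $\mathbf x$ is empty. Otherwise, it is valid if for every offer there are a move and a number $u'$, valid for the resulting position, such that

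$$\lambda+u'(D-\gamma-\lambda)\le uD. \tag{4}$$

We call the left side the *cost*. The recursion is well founded, since each move shortens $\mathbf x$ or spends $x$. If $u$ is valid, so is every number in $[u,1]$. We call $J\ge0$ an *index* of a position if $J/(2J+1)$ is valid for it. Any number larger than an index is again an index.

This section proves the following theorem. Put $\beta_k=\frac{2k+1}{k+1}\in[1,2)$.

**Theorem 4.1.** *Let $s=m+\mu+\sigma$ with $\sigma>0$. Mark any $k\ge0$ large entries of $\mathbf x$, and let $t$ be the total of the unmarked entries. Then $k+\beta_kt/\sigma$ is an index of $(\mathbf x,s)$. In particular, $m/(2m+\sigma)$ is valid.*

The algorithm uses only the case $k=0$. The marks are needed for the induction.

### 4.1 Positions without Surplus

**Lemma 4.2.** *If $s\ge m$, then $1/2$ is valid.*

*Proof.* Always play Replace with $u'=1/2$. The cost is $(D-\theta+\ell)/2\le D/2$. □

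The next lemma bounds the harm done by an overdraft of $\delta$.

**Lemma 4.3.** *Let $\delta>0$ and $s\ge\max\{0,m-\delta\}$. Suppose that $k$ entries are at least $\delta$ and that the others have total $t$. Let $\kappa=\max\{1,k,t/(2\delta)\}$. Then $\kappa/(2\kappa-1)$ is valid.*

*Proof.* We prove a more general claim by induction on the length of $\mathbf x$. Let $\zeta\ge0$, and give the entries nonnegative weights with total $\Omega>\zeta$. Assume that

> (∗) any set of entries of total size less than $\delta$, together with any one further entry, has weight at most $\zeta$.

The claim is that $\Omega/r$ is valid, where $r=2\Omega-\zeta$.

This implies the lemma. The case $\kappa=1$ is trivial. If $\kappa=k>1$, give weight one to the entries that are at least $\delta$, and take $\zeta=1$. If $\kappa=t/(2\delta)>1$, give each entry below $\delta$ its size as weight, and take $\zeta=2\delta$. In both cases, all other weights are zero.

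To prove the claim, let $\omega$ be the weight of the first entry. By (∗), we have $\omega\le\zeta$, and $\mathbf x'$ has total at least $\delta$. Hence $s\ge x$. Put $\theta_0=\omega D/r$.

If $\theta<\theta_0$, play Skip with $u'=(\Omega-\omega)/(r-\omega)\in[1/2,1]$. When $x\ge\delta$, this number is valid by Lemma 4.2. When $x<\delta$, it is valid by induction, applied with $\delta-x$ and $\zeta-\omega$. The cost is at most $\theta_0+u'(D-\theta_0)=\Omega D/r$.

If $\theta\ge\theta_0$, play Replace. When $\Omega-\omega>\zeta$, the number $u'=(\Omega-\omega)/(r-2\omega)\ge1/2$ is valid by induction. The cost is then at most
$$\theta+u'(D-2\theta)\le\theta_0+u'(D-2\theta_0)=\Omega D/r .$$
When $\Omega-\omega\le\zeta$, use $u'=1$. The cost is $D-\theta\le(r-\omega)D/r\le\Omega D/r$. □

### 4.2 Positions Starting with a Large Entry

In this subsection $x$ is large. If $D=0$, then (3) with $d=2$ gives $\ell=0$, so Replace has cost at most zero. By scaling, we may therefore assume $D=1$. With $y=1-\theta$, condition (3) becomes

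$$d\ell+(d-2)y\le h(d),\qquad\text{where } h(d)=d-2+\frac2{d+1}=\frac{d(d-1)}{d+1}. \tag{5}$$

Suppose that $s\ge x$ and that $J$ is an index of $(\mathbf x',s-x)$. Put $a=2J+2$. With $u'=J/(2J+1)$, the cost of Replace is

$$C=\frac{a\ell+(a-2)y}{2(a-1)}. \tag{6}$$

If $a$ is an integer, (5) gives $C\le\frac a{2(a+1)}$, which means that $J+1$ is an index of $(\mathbf x,s)$. The next two lemmas treat general $a$.

**Lemma 4.4.** *Write $2J=j+\xi$ with $j$ an integer and $0\le\xi<1$. Then*
$$J+1+\frac{\xi}{(j+1)(j+4)}$$
*is an index of $(\mathbf x,s)$.*

*Proof.* Let $\nu=\frac{2\xi}{(j+1)(j+4)}$. We must show that $1-2C\ge1/(j+3+\xi+\nu)$. Combine (5) for $d=j+2$ and $d=j+3$ with coefficients $1-\xi$ and $\xi$. By (6),
$$1-2C\ge\frac{1-\frac{2(1-\xi)}{j+3}-\frac{2\xi}{j+4}}{j+1+\xi}=\frac{(j+1)(1+\nu)}{(j+3)(j+1+\xi)} .$$
This suffices, because
$$(j+1)(1+\nu)(j+3+\xi+\nu)\ge(j+1)\bigl(j+3+\xi+(j+4)\nu\bigr)=(j+3)(j+1+\xi).\qquad\square$$

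**Lemma 4.5.** *Suppose in addition that $s\ge2x$, and that $\kappa/(2\kappa-1)$ is valid for $(\mathbf x',s-2x)$ for some $\kappa\ge\max\{1,J\}$. Then $J+1$ is an index of $(\mathbf x,s)$.*

*Proof.* Since $\kappa/(2\kappa-1)$ decreases with $\kappa$, we may take $\kappa=\max\{1,J\}$. We need a move of cost at most $T=\frac a{2(a+1)}$. If Replace costs more, then (6) gives

$$a\ell+(a-2)y>h(a). \tag{7}$$

Let $d=\lceil a\rceil$. By (5) and (7), $d\ne a$. Subtracting $d$ times (7) from $a$ times (5) gives
$$2(d-a)y<ah(d)-dh(a)=\frac{2ad(d-a)}{(a+1)(d+1)} .$$
As $d<a+1$, it follows that $y<a/(a+2)$.

Play Double with $u'=\kappa/(2\kappa-1)$. Its cost is $(\kappa y-\ell)/(2\kappa-1)$. By (7) and the bound on $y$,
$$\kappa y-\ell<\Bigl(\kappa+\frac{a-2}a\Bigr)y-\frac{a-1}{a+1}<\frac{\kappa a+a-2}{a+2}-\frac{a-1}{a+1}.$$
If $a\ge4$, then $\kappa=(a-2)/2$, and the right side equals $(a-3)T=(2\kappa-1)T$. If $a<4$, then $\kappa=1$, and the right side equals $\frac{2(a-1)}{a+2}T\le T$. □

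### 4.3 Proof of Theorem 4.1

We use induction on the length of $\mathbf x$ and, for fixed $\mathbf x$, on $\lceil\sigma/x\rceil$. The induction hypothesis covers all markings. The empty sequence is trivial.

**Case 1: $x$ is marked.** Suppose that $\mathbf x'$ has $i=k-1$ marked entries. Then $J=i+\beta_it/\sigma$ is an index of $(\mathbf x',s-x)$. In Lemma 4.4, we have $j\ge2i$ and $\xi\le2(J-i)$. We therefore obtain the index
$$i+1+\frac{\beta_it}\sigma\Bigl(1+\frac1{(2i+1)(i+2)}\Bigr)=k+\frac{\beta_kt}\sigma .$$

**Case 2: $x$ is unmarked and $x\le\sigma+\mu$.** Put $P=k\sigma+\beta_kt\ge x$ and $r=2P+\sigma$. We must show that $P/r$ is valid. Let $\theta_0=xD/r$.

If $\theta\le\theta_0$, play Replace. Since $\beta_k\ge1$, the number $u'=(P-x)/(r-2x)<1/2$ is valid by induction. The cost is at most $\theta_0+u'(D-2\theta_0)=PD/r$.

If $\theta>\theta_0$, play Take with $u'=P/(r-x)$. When $x<\sigma$, this number is valid by induction, because $k+\beta_kt/(\sigma-x)\le P/(\sigma-x)$. When $x\ge\sigma$, we have $u'\in[1/2,1]$ and $s-x\ge m$, so Lemma 4.2 applies. The cost is at most $u'(D-\theta_0)=PD/r$.

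**Case 3: $x$ is unmarked and $x>\sigma+\mu$.** Put $\delta=x-\sigma>\mu$. Suppose that $k'$ entries of $\mathbf x'$ are at least $\delta$, and that its other entries have total $t'$. These $k'$ entries are large, and so is $x$.

Apply the induction hypothesis to $\mathbf x'$ twice, once with the given marks and once with these $k'$ entries marked. It shows that
$$J=\min\Bigl\{k+\frac{\beta_k(t-x)}\sigma,\ k'+\frac{2t'}\sigma\Bigr\}$$
is an index of $(\mathbf x',s-x)$. It suffices to prove that $J+x/\sigma=J+1+\delta/\sigma$ is an index of $(\mathbf x,s)$.

Let $m'=m-x$ and $\kappa=\max\{1,k',t'/(2\delta)\}$, and note that $s-2x=m'+\mu-\delta$. If $m'\ge\delta$ and $J\le\kappa$, Lemmas 4.3 and 4.5 give the index $J+1$, and we are done.

Otherwise, write $2J=j+\xi$ as in Lemma 4.4. There are two possibilities.

- If $m'<\delta$, then $k'=0$ and $t'<\delta$.
- If $J>\kappa$, then $k'<J$ and $t'<2\delta J<(j+1)\delta$.

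In both, $k'\le J$ and $t'<(j+1)\delta$. Hence
$$\xi\le2(J-k')\le\frac{4t'}\sigma<\frac{4(j+1)\delta}\sigma\le(j+1)(j+4)\frac\delta\sigma .$$
Lemma 4.4 now gives the index $J+1+\delta/\sigma$. □

## 5 Single-Pass Algorithms

Throughout this section, constants in $O(\cdot)$ may depend on $p$. We take $\varepsilon$ to be the reciprocal of an integer and sufficiently small in terms of $p$. We prove guarantees with error $O(\varepsilon)$, from which the theorems follow by rescaling.

### 5.1 Algorithm with Optimal Value

Suppose first that a number $v\ge f(\mathrm{OPT})$ is given. Divide $f$ by $v$ and all sizes by $K$, so that every set of size at most one has value at most one. Put $\mu=\varepsilon^3$ and $\eta=\varepsilon^4$. Let $\lfloor a\rfloor_\eta$ denote $a$ rounded down to a multiple of $\eta$.

A *program* starts with $S=\emptyset$ and executes a sequence of at most $10p/\mu$ instructions from Algorithm 1. Each instruction resumes reading where the previous one stopped. We require $j\le1/\eta$, and all other parameters are multiples of $\eta$ in $[0,2/\varepsilon]$. A program halts early if the stream ends or if $c(S)$ is about to exceed $p$.

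**Algorithm 1** (the two instructions)

> **Collect**$(\pi,a)$
> 1. Set $S_0:=S$.
> 2. While $f(S)-f(S_0)<a$, read the next item $e$, and add it to $S$ if $c(e)\le\mu$ and $f(e\mid S)\ge\pi c(e)$.
>
> **Pick**$(x;a_1,\dots,a_j)$
> 1. Set $X:=\emptyset$.
> 2. For $i=1,\dots,j$, read until an item $e_i$ satisfies $c(e_i)\le x$, $f(e_i\mid S)\ge a_1$ and $f(e_i\mid S\cup X)\ge a_i$. Add $e_i$ to $X$.
> 3. Add $e_j$ to $S$ and discard the rest of $X$.

The algorithm runs all programs in parallel and returns the best set. The number of programs depends only on $p$ and $\varepsilon$. Each stores at most $pK+1/\eta$ items and makes $O(1)$ queries per item.

**Theorem 5.1.** *For every set $O^*$ of stream items with $c(O^*)\le1$, some program ends with $f(S)\ge\frac p{p+1}f(O^*)-O(\varepsilon)$.*

We construct this program with knowledge of the whole input, by playing the game of Section 4. List $O^*$ in order of arrival, and round its large sizes up to multiples of $\eta$. There are at most $1/\mu$ large items, so the resulting sequence has total $m\le1+\varepsilon$. The initial budget is $s_0=p-3\varepsilon$. Since $s_0>m+\mu$, Theorem 4.1 shows that
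$$u_0=\frac m{m+s_0-\mu}\le\frac1{p+1}+O(\varepsilon)$$
is valid for the initial position.

Besides $S$, we maintain the list $R$ of items of $O^*$ whose entries remain in the game, the budget $s$, a valid number $u$, and a real number $z$ called the *stock*. Initially $u=u_0$ and $z=0$. Between steps, two invariants hold:

- **(I1)** Every item of $R$ is in $S$ or is still unread.
- **(I2)** $c(S)\le s_0-s+z$.

Let $\Psi(z)=(z_+)^2/(2\varepsilon^2)$, and define
$$F=f(S)-\Psi(z),\qquad H=f(S\cup R),\qquad D=H-F,\qquad V=uF+(1-u)H .$$
Note that $D\ge f(R\mid S)\ge0$. To *play* $(\theta,\ell)$ means to present the offer $(D,\theta,\ell)$, make a move satisfying (4), and replace $u$ by $u'$. Inequality (4) can be written as

$$u'(F+\gamma)+(1-u')(H-\lambda)\ge V. \tag{8}$$

Thus, if we raise $F$ by at least $\gamma-\rho$ and lower $H$ by at most $\lambda+\rho$, then $V$ falls by at most $\rho$.

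The construction stops when $R$ is empty, when $u=1$, or when $z>2\varepsilon$ at the end of a step. Until then, we perform a *large step* or a *small step*, according to the size of the first item of $R$.

**Lemma 5.2** (large step). *If the first item of $R$ is large, we can carry out one move using at most two instructions. The invariants are preserved, $z$ is unchanged, $F$ does not fall, and $V$ falls by at most $2\eta$.*

*Proof.* Let $o$ be the first item, $x$ its rounded size, and $R'$ the rest of $R$. If $o\in S$, play $(0,0)$ and issue no instruction. Otherwise $o$ is unread. Put $g=f(\cdot\mid S)$ and $\theta=g(o)$.

Consider the candidates $e_1,e_2,\dots$ that Pick would find with the thresholds $a_i=\lfloor g(o\mid\{e_1,\dots,e_{i-1}\})\rfloor_\eta$. Since $o$ passes each test, we can continue until either $o$ is a candidate or $1/\eta$ candidates precede $o$.

In the first case, put $e=o$ and $\ell=0$. In the second, let $e$ be the candidate maximizing $g(R'+e)$, and put
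$$\ell^*=g(R'+o)-g(R'+e),\qquad\ell=(\ell^*-2\eta)_+ .$$
Then $(D,\theta,\ell)$ is an offer. This is clear if $\ell=0$. If $\ell>0$, Lemma 2.1 and $D\ge g(R'+o)$ give $\ell^*\le\theta$ and (3) for $d\le1/\eta$. For $d>1/\eta$, we have $d\ell\le d\theta-2\le(d-2)\theta$, since $\theta\le1$.

Play $(\theta,\ell)$, and carry out the move as follows.

- For Skip, remove $o$ from $R$. This lowers $H$ by at most $\theta$.
- For Take, add $e$ to $S$ by the Pick instruction that ends at $e$. This raises $F$ by at least $\theta-\eta$ and does not lower $H$.
- For Replace, do the same and remove $o$ from $R$. Then $H$ falls by at most $\ell+2\eta$.
- For Double, first proceed as for Replace. If $\ell>0$, then $o$ is still unread and $g(o\mid e)\ge\ell^*\ge\ell$. Hence Pick$(x;\lfloor\ell\rfloor_\eta)$ finds an item no later than $o$ and raises $F$ by a further $\ell-\eta$ at least.

No item after $o$ is read, and $o$ is read only if it joins $S$. The added size is at most the budget spent. The invariants therefore hold, and (8) gives the bound on $V$. □

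The *movement* of a step is the sum of the absolute changes of $z$ during that step.

**Lemma 5.3** (small step). *If the first item of $R$ is small, there is a step that uses one instruction, preserves the invariants, and has movement $\tau<2\mu$. Each of $F$ and $V$ falls by at most $3\varepsilon\tau+\eta$. At its end, $\tau\ge\mu$, or $u=1$, or $R$ is empty or starts with a large item.*

*Proof.* Fix $\pi=\lfloor z_+/\varepsilon^2\rfloor_\eta$ at the start. Repeat the following until one of the stated end conditions holds, where $o$ denotes the current first item of $R$.

- If $o$ is unread, read the next item $e$. If $e$ is small and $f(e\mid S)\ge\pi c(e)$, add it to $S$ and raise $z$ by $c(e)$.
- If $o$ has been read, play $\theta=\ell=\pi c(o)$. Lower $z$ by the budget spent, and remove $o$ from $R$ if its entry is removed.

Each iteration changes $z$ by at most $\mu$, so $\tau<2\mu$. Throughout the step, therefore,
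$$|\Psi'(z)-\pi|\le2\mu/\varepsilon^2+\eta\le3\varepsilon .$$
It follows that adding $e$ lowers $F$ by at most $3\varepsilon c(e)$. It does not lower $H$.

When we play, $o$ is in $S$ or was rejected in this step, so $f(o\mid S)\le\theta$. Removing $o$ from $R$ thus lowers $H$ by at most $\theta$. For Take and Replace, lowering $z$ by $c(o)$ raises $F$ by at least $\theta-3\varepsilon c(o)$. By (8), each of $F$ and $V$ falls by at most $3\varepsilon\tau$ in total.

It remains to express the step as an instruction. Let $G$ be the increase of $f(S)$ during the step. The added items have size less than $2\mu$, so $G\le1$. Issue Collect$(\pi,\lfloor G\rfloor_\eta)$. It adds a prefix of these items and stops immediately after the last item of that prefix. If the prefix is empty, it reads nothing. Reset $S$ and the reading position accordingly, leaving $R$, $s$, $u$ and $z$ unchanged.

The dropped items have marginal value less than $\eta$ with respect to the new $S$. Hence each of $F$, $H$ and $V$ falls by at most $\eta$. Invariant (I2) held in each iteration and survives the removal of items. Finally, if an item still in $R$ was read during the step, it was the last item read. After the reset, it is either in $S$ or unread, which gives (I1). □

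*Proof of Theorem 5.1.* Every step starts with $z\le2\varepsilon$. Thus $\pi\le2/\varepsilon$, and $z\le2\varepsilon+2\mu\le3\varepsilon$ at all times. By (I2), $c(S)\le p$.

The total decrease of $z$ is at most $s_0$, so the total movement is at most $2s_0+3\varepsilon\le2p$. By Lemma 5.3, there are at most $(2p+1)/\mu+1$ small steps. Each large step removes a large entry or spends more than $\mu$, so there are at most $(p+1)/\mu$ large steps. We therefore issue at most $10p/\mu$ instructions, and they form a program.

Summing the errors in Lemmas 5.2 and 5.3, we find that at the end
$$F\ge-O(\varepsilon)\qquad\text{and}\qquad V\ge(1-u_0)f(O^*)-O(\varepsilon).$$
If $u=1$, then $f(S)\ge F=V$. If $R$ is empty, then $f(S)=H\ge V$. If $z>2\varepsilon$, then $f(S)=F+\Psi(z)\ge2-O(\varepsilon)\ge f(O^*)$. The theorem follows in each case. □

### 5.2 Algorithm with Dynamic Update

We return to the original units and remove the need for $v$, as in [1].

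*Proof of Theorem 1.1.* We may assume $f(\mathrm{OPT})>0$. Let $f_{\max}$ be the largest singleton value seen so far, including the current item. Maintain a copy of the algorithm of Section 5.1 for each power of two $v\in[f_{\max},Kf_{\max}/\varepsilon]$. A copy starts when its $v$ enters this interval and is deleted when $v$ leaves it. There are $O(\log(K/\varepsilon))$ copies at any time, which gives the space and query bounds.

Consider the power of two with $f(\mathrm{OPT})\le v<2f(\mathrm{OPT})$. Its copy is eventually started and is never deleted. Each item that it misses has value less than $\varepsilon v/K$. Hence the part $O^*$ of OPT that it sees has $f(O^*)\ge f(\mathrm{OPT})-\varepsilon v$. By Theorem 5.1, this copy returns a set of size at most $pK$ and value at least $\bigl(\frac p{p+1}-O(\varepsilon)\bigr)f(\mathrm{OPT})$. □

### 5.3 Algorithm with Queries of Bounded Size

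*Proof of Theorem 1.3(2).* Let $b=\lfloor p\rfloor<p$, and normalize as in Section 5.1. We allow Pick only with $j=1$, test the size of an item before making any query about it, and halt a program that is about to query a set of size more than $p$.

Repeat the construction of Section 5.1 with $u=1/(b+1)$ throughout, so that $V=(F+bH)/(b+1)$. In place of the game, we remove the first item $o$ of $R$, of rounded size $x$, by a single move that spends $bx$.

If $o$ is large, issue Pick$(x;\lfloor f(o\mid S)\rfloor_\eta)$ up to $b$ times, each time with the current $S$, stopping if $o\in S$. Let $\ell$ be the final value of $f(o\mid S)$. Then $F$ rises by at least $b(\ell-\eta)$, and removing $o$ lowers $H$ by at most $\ell$. So $V$ falls by at most $\eta$.

If $o$ is small, proceed as in Lemma 5.3, but lower $z$ by $bx$ when removing $o$. The movement of a step is now less than $(b+1)\mu$, so $|\Psi'(z)-\pi|=O(\varepsilon)$. The move raises $F$ by at least $b\pi x-O(\varepsilon)x$ and lowers $H$ by at most $\pi x$. So $V$ falls by $O(\varepsilon)x$.

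The counting in the proof of Theorem 5.1 applies with the budget $b(1+\varepsilon)$, and gives $f(S)\ge\frac b{b+1}f(O^*)-O(\varepsilon)$. Every query is to $S$ or to $S+e$, where $e$ is small or its size is covered by the budget of the current move. Each queried set therefore has size at most $b(1+\varepsilon)+3\varepsilon+\mu\le p$, and the program is not halted.

Finally, the dynamic update of Section 5.2 adds only singleton queries. □

## References

[1] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In *KDD*, pages 671–680, 2014.

[2] M. Feldman and A. Kuhnle. Bicriteria submodular maximization. Preprint, 2025.

[3] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, pages 1363–1374, 2020.

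[4] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[5] C.-C. Huang and N. Kakimura. Improved streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. *Algorithmica*, 2021.

[6] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.

[7] C.-C. Huang, N. Kakimura, and Y. Yoshida. Streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. In *APPROX*, 2017.

[8] A. Norouzi-Fard, A. Bazzi, M. El Halabi, I. Bogunovic, Y.-P. Hsieh, and V. Cevher. An efficient streaming algorithm for the submodular cover problem. arXiv:1611.08574, 2016.

[9] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. In *ICML*, 2018.

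[10] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In *WINE*, 2008.
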